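\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\err}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\name}{{\em ReFACTor}}
\newcommand{\Xrf}{\hat{X}^{RF}_t}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\title{\name{} Improves on the Truncated SVD: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \name{} algorithm denoises a column-sparse, low-rank matrix by keeping the
largest columns of the Truncated Singular Value Decomposition (TSVD) of the
data. Gavish, Schweiger, Rahmani and Halperin proved that, in rank one, it is at
least as accurate as TSVD with high probability, provided that the signal and
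its nonzero columns are not too weak. We give a short proof of this theorem,
with a smaller constant. It consists of one algebraic identity, the inequalities
of Chebyshev and Jensen, and the standard bound on the norm of a Gaussian
matrix. The same two lemmas prove the companion theorem, in which nonzero
columns may be arbitrarily weak, and raise the number of such columns allowed
from order $n/\log n$ to order $n$.
\end{abstract}

\section{Introduction}

A low-rank matrix observed in additive noise is usually estimated by truncating
the singular value decomposition of the data. Suppose that $X$ is an $m$-by-$n$
matrix of rank one and that $Y$ is a noisy copy of it. If $y$ is the largest
singular value of $Y$, with left and right singular vectors $\V{u}$ and $\V{v}$,
then the TSVD estimator is
\[
  \hat{X}_1=y\,\V{u}\V{v}^\top .
\]

\paragraph{The algorithm.}
When only $t$ columns of $X$ are nonzero, or {\em active}, TSVD fills all the
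others with noise. Write $[Y]_j$ for column $j$ of $Y$. The \name{} estimator
$\Xrf$ of Gavish, Schweiger, Rahmani and Halperin \cite{GSRH} gives column $j$
the score
\[
  \langle[\hat{X}_1]_j,[Y]_j\rangle=y^2v_j^2 .
\]
It agrees with $\hat{X}_1$ on the $t$ columns of highest score and vanishes
elsewhere. The main theorem of \cite{GSRH} (Theorem 1 there) says that this step
does not increase the squared error when no active column is too weak. A
companion result (Theorem 3 there) reaches the same conclusion assuming instead
that $t\le C_0n/\log n$.

\paragraph{Connections with perturbation theory.}
These theorems allow the signal to be smaller than the noise in operator norm.
For a square matrix, the signal may have norm just above $\sqrt3$ while the noise
has norm about $2$. General entrywise perturbation bounds such as those of
\cite{AFWZ,Wang} need the signal to exceed a multiple of the noise, and so do not
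cover this range. The limiting angle between $\V{v}$ and the true singular
vector is known \cite{BGN}, but a limit does not give the required failure
probability $O(1/n)$.

\paragraph{Motivation: A proof as simple as the algorithm.}
The analysis in \cite{GSRH} has seven lemmas. They provide a Gaussian
representation of the error in $\V{v}$, a tail bound for inactive columns,
another for active columns, a bound on a cosine, a bound on $y$, two-sided
$\chi^2$ tail bounds, and an estimate for sums of order statistics. We use two
lemmas, each proved in a few lines. Rescaling $\V{v}$ makes a separate tail bound
for active columns unnecessary and turns the angle estimate into a one-line
identity. Jensen's inequality disposes of the random normalization of the error,
so that no exponential $\chi^2$ bounds are needed for it. Comparing missed
columns with falsely selected ones removes the order statistics.

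\paragraph{Sources of the argument.}
The plan of splitting $\V{v}$ along the true singular vector, bounding the angle,
and treating the remainder by symmetry comes from \cite{GSRH}. The lemmas there
are proved in a Supporting Information file that we have not seen, and it may
well compare the same two norms as our Lemma~\ref{short:lem}. The symmetry
argument appears earlier, for spiked covariance matrices, in Paul \cite{Paul}.
Inequality \eqref{key:eq} below is a variant of Eckart's Rayleigh quotient bound
\cite{Eckart}, and the resulting bound of $\pi/4$ on the angle is familiar from
the $\tan2\theta$ theorem of Davis and Kahan \cite{DK}. Comparing the sphere with
a Gaussian through Jensen's inequality is a standard device. The comparison of
missed and falsely selected coordinates is standard in compressed sensing
\cite{NT}.

\paragraph{Synopsis.}
The complete proof of the main theorem is the calculation in
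Section~\ref{merits:sec} together with the first three proofs in
Section~\ref{proofs:sec}. The remaining two proofs give extensions. No result of
\cite{GSRH} is used.

\section{Setup and notation}

The model is that of \cite{GSRH}, with rank one and unit noise level:
\[
  Y=X+E,\qquad X=x\,\V{a}\V{b}^\top,\qquad E=Z/\sqrt{n}.
\]
Here $n\ge2$, $x>0$, the vectors $\V{a}\in\R^m$ and $\V{b}\in\R^n$ have unit
length, and $Z$ has independent $\Nc(0,1)$ entries. The vector $\V{b}$ vanishes
outside $S=\{1,\dots,t\}$. We write $R$ for the set of $t$ columns kept by
\name{}, namely those with the largest $|v_j|$. The symbol $\norm{\cdot}$ stands
for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and
$\V{z}_J$ for the restriction of a vector $\V{z}$ to an index set $J$.

Put $\beta=m/n$ and $\rho=1+\sqrt\beta$. As in \cite{GSRH}, {\em with high
probability} means with probability $1-O(1/n)$. The implied constant may depend
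on $x$ and $\beta$ only; Proposition~\ref{uniform:prop} removes this dependence.

We quote one result, the bound on the norm of a Gaussian matrix
\cite[Theorem II.13]{DS}: for all $m,n$ and $\delta>0$,
\begin{equation}\label{noise:eq}
  \Pr\{\norm{E}\ge\rho+\delta\}\le e^{-n\delta^2/2}.
\end{equation}

\section{Merits of rescaling the singular vector}\label{merits:sec}

Let $c=\langle\V{v},\V{b}\rangle$. Almost surely $y$ is a simple singular value
and $0<|c|<1$, since this holds for pure noise and the laws of $Y$ and $E$ have
the same null sets. The set $R$ does not depend on the scale of $\V{v}$, so we
divide by $c$ and write
\[
  \V{v}/c=\V{b}+\err,\qquad \err\perp\V{b}.
\]
Thus \name{} keeps the $t$ columns with the largest $|b_j+\xi_j|$. The error
$\err$ is determined by $Y$, whatever sign is chosen for $\V{v}$.

Its length can be read off the eigenvector equation. The symmetric matrix
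$M=y^2I-Y^\top Y$ annihilates $\V{b}+\err$, so
\[
  0=(\V{b}-\err)^\top M(\V{b}+\err)=\V{b}^\top M\V{b}-\err^\top M\err .
\]
Since $X\err=0$, this says that
\begin{equation}\label{key:eq}
  y^2-\norm{Y\V{b}}^2\;=\;y^2\norm{\err}^2-\norm{E\err}^2
  \;\ge\;\bigl(y^2-\norm{E}^2\bigr)\norm{\err}^2 .
\end{equation}

\section{Main results}

Our first statement is Theorem 1 of \cite{GSRH}. The proof given there takes
$C=64$.

\begin{theorem}\label{main:thm}
{\bf \name{} finds the active columns and improves on TSVD.}
Let $x>\sqrt{1+2\sqrt\beta}$ and $C=32$. If $b_j^2>C\log n/n$ for
$j=1,\dots,t$, then with high probability $R=S$ and
\begin{equation}\label{goal:eq}
  \norm{\Xrf-X}_F^2\le\norm{\hat{X}_1-X}_F^2 .
\end{equation}
\end{theorem}

The second contains Theorem 3 of \cite{GSRH}. It also reaches into the range
$t>n/\log n$, which is left open in the conclusion of that paper.

\begin{theorem}\label{linear:thm}
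{\bf A fixed fraction of the columns may be active, however weak they are.}
Let $x>\sqrt{1+2\sqrt\beta}$. If $t\le n/1000$, then \eqref{goal:eq} holds with
high probability.
\end{theorem}

A few more lines allow $x$ and $\beta$ to vary arbitrarily with $n$.

\begin{proposition}\label{uniform:prop}
{\bf The guarantees are uniform.}
With $C=64$, both theorems hold for all $m$, $n$ and
$x\ge\sqrt{1+2\sqrt\beta}$ with failure probability at most $K/n$, where $K$ is
an absolute constant.
\end{proposition}

\paragraph{On the relative improvement.}
Theorem 2 of \cite{GSRH} states that, under the hypotheses of the main theorem,
the decrease in squared error divided by $\norm{X}_F^2$ is at least
$1-(1+\epsilon)(t+\log n)/n$. We do not reprove it, because it fails with this
normalization. For $j\notin S$ we have $yv_j=(E^\top\V{u})_j$, so when $R=S$ the
decrease is $\sum_{j\notin S}y^2v_j^2\le\norm{E}^2$. Take $m=n$, $x=4$ and $t=1$.
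By Theorem~\ref{main:thm} and \eqref{noise:eq}, the ratio is below $1/3$ with high
probability, whereas the stated lower bound tends to $1$.

\section{Proof setup and useful Lemmas}

One lemma bounds the length of $\err$, and the other describes its direction
$\V{w}=\err/\norm{\err}$.

\begin{lemma}\label{short:lem}
{\bf The error is short.}
If $x>\sqrt{1+2\sqrt\beta}$, then with high probability $y>\norm{E}$ and
$\norm{\err}\le1$.
\end{lemma}

\begin{lemma}\label{spread:lem}
{\bf The error is spread out.}
For every fixed $J\subseteq\{1,\dots,n\}$ and every $\epsilon>0$,
\[
  \Pr\{\norm{\V{w}_J}^2\ge\epsilon\}\le2^{|J|/2}\,e^{-(n-1)\epsilon/4}.
\]
\end{lemma}

\section{Proofs}\label{proofs:sec}

\paragraph{Proof of Theorem \ref{main:thm}.}
Put $\epsilon=8\log n/n$, so that $|b_j|>2\sqrt\epsilon$ on $S$. Applying
Lemma~\ref{spread:lem} to each singleton gives
\[
  \Pr\{\max_j w_j^2\ge\epsilon\}\le\sqrt2\,n^{2/n}/n\le3/n .
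\]
By Lemma~\ref{short:lem}, then, with high probability $|\xi_j|<\sqrt\epsilon$ for
all $j$. In that case, for $j\in S$ and $k\notin S$,
\[
  |b_j+\xi_j|>\sqrt\epsilon>|b_k+\xi_k| ,
\]
so $R=S$. The two estimators now agree on $S$, and \name{} makes no error
outside $S$. \qed

\paragraph{Proof of Lemma \ref{short:lem}.}
If $\V{z}\sim\Nc(\boldsymbol{\mu},I_k/n)$, then $\norm{\V{z}}^2$ has mean
$\nu^2=\norm{\boldsymbol{\mu}}^2+k/n$ and variance
$4\norm{\boldsymbol{\mu}}^2/n+2k/n^2\le4\nu^2/n$. For $\delta>0$, the inequality
$\norm{\V{z}}\le\nu-\delta$ implies $\nu^2-\norm{\V{z}}^2\ge\delta\nu$, so
Chebyshev's inequality gives
\begin{equation}\label{cheb:eq}
  \Pr\{\norm{\V{z}}\le\nu-\delta\}\le\frac{4}{n\delta^2}.
\end{equation}
For $\V{z}=Y\V{b}\sim\Nc(x\V{a},I_m/n)$ we have $\nu^2=x^2+\beta$, and the
hypothesis says exactly that $\nu>\rho$. By \eqref{noise:eq} and \eqref{cheb:eq}
with $\delta=(\nu-\rho)/2$, with high probability
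$y\ge\norm{Y\V{b}}>\norm{E}$. Then \eqref{key:eq} gives $\norm{\err}\le1$. \qed

\paragraph{Proof of Lemma \ref{spread:lem}.}
Let $Q$ be an orthogonal matrix with $Q\V{b}=\V{b}$. Replacing $Y$ by
$YQ^\top=X+EQ^\top$ preserves its law and replaces $\V{w}$ by $Q\V{w}$. Hence
$\V{w}$ is uniform on the unit sphere of $\V{b}^\perp$. Take $L\sim\chi^2_{n-1}$
independent of $\V{w}$, so that
$\V{g}=\sqrt{L}\,\V{w}\sim\Nc(0,I-\V{b}\V{b}^\top)$. By Jensen's inequality in $L$,
\[
  \Ex\,e^{(n-1)\norm{\V{w}_J}^2/4}\;\le\;\Ex\,e^{\norm{\V{g}_J}^2/4}
  \;=\;\prod_{i=1}^{|J|}(1-\lambda_i/2)^{-1/2}\;\le\;2^{|J|/2},
\]
where $\lambda_i\in[0,1]$ are the eigenvalues of the covariance of $\V{g}_J$.
Markov's inequality finishes the proof. \qed

\medskip
The main theorem is now proved. We turn to the extensions.

\paragraph{Proof of Theorem \ref{linear:thm}.}
Let $F=S\setminus R$, $G=R\setminus S$ and $J=S\cup R$. The sets $F$ and $G$ have
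the same size, and the algorithm ranks every column of $G$ above every column of
$F$. Hence $\norm{(\V{b}+\err)_F}\le\norm{(\V{b}+\err)_G}=\norm{\err_G}$, and
\[
  \norm{\V{b}_F}^2\le\bigl(\norm{\err_F}+\norm{\err_G}\bigr)^2\le2\norm{\err_J}^2 .
\]
The two estimators agree on $R$. Erasing a column $j\notin J$ lowers the squared
error by $y^2v_j^2=y^2c^2\xi_j^2$, and erasing a column $j\in F$ raises it by at
most $x^2b_j^2$.

By Lemma~\ref{short:lem}, with high probability
\begin{equation}\label{weak:eq}
  y>\norm{E}\qquad\text{and}\qquad\norm{\err}^2\le2 .
\end{equation}
Then $x\le y+\norm{E}\le2y$ and $c^2=1/(1+\norm{\err}^2)\ge1/3$, so
$x^2\le12y^2c^2$. Therefore
\begin{align*}
  \norm{\hat{X}_1-X}_F^2-\norm{\Xrf-X}_F^2
  &\ge y^2c^2\bigl(\norm{\err}^2-\norm{\err_J}^2\bigr)-2x^2\norm{\err_J}^2\\
  &\ge y^2c^2\norm{\err}^2\bigl(1-25\norm{\V{w}_J}^2\bigr).
\end{align*}
The set $J$ takes at most $\binom nt\le(en/t)^t$ values, each of size at most
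$2t$. By Lemma~\ref{spread:lem} and a union bound,
\[
  \Pr\{\norm{\V{w}_J}^2\ge1/25\}\le(2en/t)^t\,e^{-(n-1)/100}\le2e^{-n/1000}.
\]
The last step holds because $t\log(2en/t)$ increases on $(0,n]$ and
$\log(2000e)<9$. \qed

\paragraph{Proof of Proposition \ref{uniform:prop}.}
It suffices to show that \eqref{weak:eq} fails with probability $O(1/n)$, with an
absolute constant. Indeed, the proof of Theorem~\ref{linear:thm} is then
unchanged, and that of Theorem~\ref{main:thm} runs with $\sqrt{2\epsilon}$ in
place of $\sqrt\epsilon$.

We bound $y$ from below by the first steps of Gaussian bidiagonalization, as in
\cite{Silverstein}. Let $P=I-\V{b}\V{b}^\top$, and define $p_1,p_2,p_3\ge0$ and unit
vectors $\V{f},\V{h}$ by
\[
  Y\V{b}=p_1\V{f},\qquad PY^\top\V{f}=p_2\V{h},\qquad
  p_3=\norm{(I-\V{f}\V{f}^\top)Y\V{h}} .
\]
Since $\V{h}\perp\V{b}$ and $\langle\V{f},Y\V{h}\rangle=p_2$, we have
$5y^2\ge\norm{Y(2\V{b}+\V{h})}^2=(2p_1+p_2)^2+p_3^2$. By Cauchy--Schwarz,
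\[
  5y\ge4p_1+2p_2+p_3 .
\]
The matrix $YP=EP$ is independent of $Y\V{b}$. Given $Y\V{b}$, the vector
$PY^\top\V{f}$ is therefore $\Nc(0,P/n)$ and independent of
$(I-\V{f}\V{f}^\top)EP$. It follows that $np_2^2\sim\chi^2_{n-1}$ and
$np_3^2\sim\chi^2_{m-1}$.

Put $\delta=1/22$. By enlarging $K$ we may assume $n^{-1/2}\le\delta/2$. Apply
\eqref{noise:eq} with $\delta$ and \eqref{cheb:eq} with $\delta/2$. Outside an
event of probability $O(1/n)$, with an absolute constant,
\[
  \norm{E}\le\rho+\delta,\qquad p_1\ge\rho-\delta,\qquad
  p_2\ge1-\delta,\qquad p_3\ge\sqrt\beta-\delta .
\]
Then $y\ge\rho+(1-7\delta)/5=\rho+3\delta>\norm{E}$, and \eqref{key:eq} gives
\[
  \norm{\err}^2\le\frac{y^2-(\rho-\delta)^2}{y^2-(\rho+\delta)^2}
  \le\frac{y-\rho+\delta}{y-\rho-\delta}\le2 ,
\]
which proves \eqref{weak:eq}. \qed

\section{Conclusion}

In rank one, \name{} sorts the entries of $\V{b}+\err$ by magnitude. The
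condition $x>\sqrt{1+2\sqrt\beta}$ makes $\norm{Y\V{b}}$ exceed the norm of the
noise, which forces $\norm{\err}\le1$, and symmetry spreads this error over all
$n$ coordinates. These two facts account for both guarantees. We have not
optimized the constants, and we have not treated higher rank, non-Gaussian noise,
or the variants of the algorithm described in \cite{GSRH}.

\begin{thebibliography}{10}

\bibitem{GSRH}
M.~Gavish, R.~Schweiger, E.~Rahmani and E.~Halperin.
ReFACTor: Practical low-rank matrix estimation under column-sparsity.
arXiv:1705.07654, 2017.

\bibitem{AFWZ}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
{\em Annals of Statistics}, 48:1452--1474, 2020.

\bibitem{Wang}
K.~Wang.
Analysis of singular subspaces under random perturbations.
arXiv:2403.09170, 2024.

\bibitem{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi.
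The singular values and vectors of low rank perturbations of large rectangular
random matrices.
{\em Journal of Multivariate Analysis}, 111:120--135, 2012.

\bibitem{Paul}
D.~Paul.
Asymptotics of sample eigenstructure for a large dimensional spiked covariance
model.
{\em Statistica Sinica}, 17:1617--1642, 2007.

\bibitem{Eckart}
C.~Eckart.
The theory and calculation of screening constants.
{\em Physical Review}, 36:878--892, 1930.

\bibitem{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
{\em SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem{NT}
D.~Needell and J.~A. Tropp.
CoSaMP: Iterative signal recovery from incomplete and inaccurate samples.
{\em Applied and Computational Harmonic Analysis}, 26:301--321, 2009.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366.
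North-Holland, 2001.

\bibitem{Silverstein}
J.~W. Silverstein.
The smallest eigenvalue of a large dimensional Wishart matrix.
{\em Annals of Probability}, 13:1364--1368, 1985.

\end{thebibliography}

\end{document}
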